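\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,mathtools,amsthm,amssymb,booktabs,enumitem,mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newmdtheoremenv{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smp}{\mathsf{Smp}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\title{Tight Sample-Pass Trade-offs for Exploration in\\
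Streaming Multi-armed Bandits with Known Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pulls are needed to find the best of $n$ arms in $P$ passes over a stream, when the gap $\Delta_{[2]}$ between the two best arms is given. The benchmark is $H=\sum_{i\ge2}1/\Delta_{[i]}^2$, where $\Delta_{[i]}$ is the gap of the $i$-th best arm. Karpov and Wang [AAAI'25] showed that, with small memory, the number of passes needed for $O(H\log n)$ pulls lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

We determine the trade-off up to a constant factor for every $P$ and every error probability $\delta\le1/10$. With a memory of between one and $n^{1-\Omega(1)}$ arms, the optimal worst-case ratio of the expected number of pulls to $H$ is
\[
\Theta\left(\frac{\rho}{\min\{P,\,1+\ln\rho\}}+\ln\ln n+\ln\frac1\delta\right),
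\qquad \rho=\Big(n\ln\frac1\delta\Big)^{1/P}.
\]
We also find the pass complexity with its leading constant, even for linear memory. For fixed $\delta$, a ratio $R$ with $C\ln\ln n\le R\le n^{o(1)}$, and a memory of $m\le(1-\Omega(1))n$ arms, it is $(1+o(1))(1-m/n)\ln n/\ln R$. In particular, the answer for $O(H\log n)$ pulls is $\Theta(\log n/\log\log n)$ passes, and $o(\log n)$ passes suffice even for $O(H\log\log n)$ pulls, which is the best possible with unlimited memory.
\end{abstract}

\section{Introduction}

In pure exploration for multi-armed bandits (MABs), an algorithm pulls $n$ arms with unknown reward distributions and must name the arm with the largest mean. Let $\Delta_{[i]}$ be the difference between the largest and the $i$-th largest mean, and let $H=\sum_{i=2}^n\Delta_{[i]}^{-2}$. When every arm is always available, $H$ gives the sample complexity up to doubly logarithmic factors \cite{MT04,KKS13,JMNB14}. Chen and Li \cite{CL15} showed that some instances need $\Omega(H\log\log n)$ pulls. Their gap-entropy conjecture, which describes the loss on each instance, was recently proved by Aronow, Kallus and Lopatto \cite{AKL26}; see also \cite{YZZ26}.

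In the streaming model of Assadi and Wang \cite{AW20}, arms arrive in sequence, and an arm can be pulled only on arrival or while it occupies one of a few memory slots. Given $\Delta_{[2]}$, one pass and one slot suffice for $O(n/\Delta_{[2]}^2)$ pulls \cite{AW20}. This can exceed $H$ by a factor of order $n$, and one pass with $o(n)$ slots cannot come close to $H$ \cite{AW22}. If the gap is not given, Jin, Huang, Tang and Xiao \cite{JHTX21} come within a factor $O(\log\log(1/\Delta_{[2]}))$ of $H$ in $O(\log(1/\Delta_{[2]}))$ passes, and nearly that many passes are needed \cite{AW24}. For regret minimization, multi-pass trade-offs appear in \cite{AKP22,HYZ25}.

The closest work to ours is that of Karpov and Wang \cite{KW25}, who considered multiple passes with a known gap. Say that an algorithm has \emph{overhead} $R$ if it uses at most $R\cdot H$ pulls on every instance. They proved that overhead $O(\log n)$ with memory $o(n/\log^3n)$ needs $\Omega(\log n/\log\log n)$ passes. They also gave, for $P\ge2$, a $P$-pass single-arm algorithm with error $\delta$ and overhead $O(n^{2/(P-1)}\log(nP/\delta))$. At overhead $O(\log n)$ these bounds leave a factor $\log\log n$ in the number of passes. They do not identify the exponent of $n$ for any constant $P\ge2$, and the algorithm never reaches overhead $o(\log n)$. This leaves the following question.

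\begin{quote}
\centering\itshape
Given $\Delta_{[2]}$, what is the least overhead achievable in $P$ passes, and how much does extra memory help?
\end{quote}

\subsection{Our Contributions}

We measure sample complexity in expectation, as in the lower bound of \cite{KW25}. Define
\begin{equation}\label{eq:Rstar}
b=\ln\frac1\delta,\qquad \rho=(nb)^{1/P},\qquad L=\min\{P,\,1+\ln\rho\},\qquad
R^*=\frac{\rho}{L}+\ln\ln n+b .
\end{equation}
Our first two results show that $R^*$ is the optimal overhead.

\begin{result}[Lower bound, informal version of Theorem~\ref{thm:lb}]\label{rst:lb}
Every $P$-pass algorithm that is given $\Delta_{[2]}$, stores $n^{1-\Omega(1)}$ arms, and errs with probability at most $\delta$ has overhead $\Omega(R^*)$.
\end{result}

\begin{result}[Upper bound, informal version of Theorem~\ref{thm:ub}]\label{rst:ub}
For every $P\ge1$, there is a $P$-pass algorithm that is given $\Delta_{[2]}$, stores one arm, errs with probability at most $\delta$, and has overhead $O(R^*)$.
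\end{result}

For constant $P$ and $\delta$ the optimal overhead is therefore $\Theta(n^{1/P})$. With three passes, for example, it is $\Theta(n^{1/3})$, whereas \cite{KW25} gives $O(n\log n)$. As $P$ grows, the overhead falls to $\Theta(\log\log n)$. Our third result describes the same trade-off in terms of passes and allows linear memory.

\begin{result}[Pass complexity, informal version of Corollary~\ref{cor:passes}]\label{rst:passes}
Fix $\delta$. For $C\ln\ln n\le R\le n^{o(1)}$ and $1\le m\le(1-\Omega(1))n$, the least number of passes for overhead $R$ with $m$ stored arms is
\[
(1+o(1))\Big(1-\frac mn\Big)\frac{\ln n}{\ln R}.
\]
\end{result}

So $o(n)$ slots are asymptotically no better than one, while storing half of the arms halves the number of passes. Table~\ref{tab} compares our bounds with earlier ones. The proof also applies when the gap is unknown, where it raises the $\Omega(\log(1/\Delta_{[2]})/\log\log(1/\Delta_{[2]}))$ pass bound of \cite{AW24} to $\Omega(\log(1/\Delta_{[2]}))$; see Remark~\ref{rmk:unknown}.

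\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Passes & Overhead & Memory (arms) & Type and reference\\
\midrule
$1$ & $O(n)$ & $1$ & Upper bound, \cite{AW20}\\
$O(\log(1/\Delta_{[2]}))$ & $O(\log\log(1/\Delta_{[2]}))$ & $1$ & Upper bound, \cite{JHTX21}\\
constant $P\ge2$ & $O(n^{2/(P-1)}\log n)$ & $1$ & Upper bound, \cite{KW25}\\
$O(\log n)$ & $O(\log n)$ & $1$ & Upper bound, \cite{KW25}\\
$\Omega(\log n/\log\log n)$ & $O(\log n)$ & $o(n/\log^3n)$ & Lower bound, \cite{KW25}\\
\midrule
constant $P\ge1$ & $\Theta(n^{1/P})$ & $1$ to $n^{1-\Omega(1)}$ & Tight, Results \ref{rst:lb} and \ref{rst:ub}\\
$(1+o(1))\ln n/\ln\ln n$ & $\Theta(\log n)$ & $1$ to $o(n)$ & Tight, Result \ref{rst:passes}\\
$(1+o(1))\ln n/\ln\ln\ln n$ & $C\ln\ln n$ & $1$ to $o(n)$ & Tight, Result \ref{rst:passes}\\
\bottomrule
\end{tabular}
\caption{Earlier and new bounds for constant $\delta$. Only \cite{JHTX21} works without being given $\Delta_{[2]}$.}\label{tab}
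\end{table}

\subsection{Our Techniques}

\paragraph{Lower Bound.}
We borrow two features of earlier constructions: groups of arms placed in reverse order \cite{AW24}, and a planted pair of arms at distance exactly $\Delta_{[2]}$, which makes the given gap uninformative \cite{KW25}. Those proofs follow the algorithm's posterior from pass to pass and lose polynomial factors in $P$ at each step.

We instead run the algorithm on one instance with no planted pair, and cut its sequence of \emph{pulls} into windows of geometrically growing length. Each window is assigned a group of arms. If the window leaves much of its group untouched, a good pair could be hiding there, and on that easier instance the algorithm would already have overspent. So most windows touch more arms of their group than fit in memory, and the reverse order puts these windows in different passes. Linearity of expectation combines the windows, with no induction on passes. Letting the groups halve in size, with rising means, keeps the loss to a constant. The likelihood ratio estimate follows Mannor and Tsitsiklis \cite{MT04}. The term $\ln\ln n$ comes from the argument of Chen and Li \cite{CL15}, which builds on Farrell \cite{Far64} and which we adapt to a known gap.

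\paragraph{Upper Bound.}
As in \cite{KKS13,JHTX21}, we repeatedly find a nearly best arm and eliminate arms that fall below an estimate of its mean. As in \cite{KW25}, the known gap limits the range of sample sizes that matter. Three further ingredients make the bound tight.

First, an arm is tested sequentially against the threshold from the \emph{previous} pass, so an arm far below the threshold leaves early. The schedule of sample sizes is shifted at random, a device from randomized search \cite{KRT96}, which gains the factor $L$ in \eqref{eq:Rstar}.

Second, the survivors enter a one-pass selection routine whose error has a sub-Gaussian tail, so we never pay to amplify its confidence. It is a variant of the routines in \cite{AW20,JHTX21}. Guarantees that go beyond a single accuracy level were used for regret in \cite{Wan23,HYZ25}.

Third, with overhead $O(\log\log n)$ our tests lose the best arm with probability up to $1/\mathrm{polylog}(n)$, and the remaining arms may then cost about $nH$ pulls. Offline algorithms control such runs by interleaving copies at different speeds \cite{CL15}, which does not preserve a pass bound. We add an \emph{audit} whose budget in each pass is the testing cost of the previous pass. It stops a failed run before the cost becomes large enough to affect the expectation.

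\section{Preliminary}

Standard inequalities are collected in Appendix~\ref{app:tools}.

\subsection{Notation}

An instance $\nu$ consists of $n\ge3$ Bernoulli arms with means $\mu_1,\dots,\mu_n$ and a unique best arm $\star$. We write $\Delta_i=\mu_\star-\mu_i$ and $H=H(\nu)=\sum_{i\ne\star}\Delta_i^{-2}$. The given value of $\Delta_{[2]}$ is denoted $\Delta$, and $N=\Delta^{-2}$. We always assume $0<\delta\le1/10$, so that $b>2$, and we use $\rho,L,R^*$ from \eqref{eq:Rstar}. The total number of pulls is $\smp$. The letters $c,C$ denote positive constants that may differ between statements. They are absolute unless a dependence is stated.

\subsection{The Streaming Multi-armed Bandits Model}

We use the model of \cite{AW20,KW25}. Each pass presents all arms in the same adversarial order. The algorithm may pull the arriving arm and any stored arm as often as it likes. An arm can enter memory only on arrival and can be dropped at any time. Indices and statistics are stored for free. Algorithms may be randomized. The bounds of $P$ passes and $m$ stored arms hold on every run.

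\begin{definition}
Fix $n,\Delta,\delta$. An algorithm has \emph{overhead $R$} if, on every $n$-arm instance $\nu$ with $\Delta_{[2]}=\Delta$, it outputs $\star$ with probability at least $1-\delta$ and satisfies $\E_\nu[\smp]\le R\cdot H(\nu)$.
\end{definition}

Our lower bounds hold for every $\Delta\le1/(10\sqrt n)$. Some restriction of this kind is needed: since $H\ge n-1$, the one-pass algorithm of \cite{AW20} has overhead $O(b/\Delta^2)$.

\section{Technical Lemmas for the Lower Bound}

In this section and the next, we fix an algorithm with overhead $R$ and assume $N\ge100n$.

\subsection{Planting a Pair of Arms}

A \emph{reference instance} $\nu$ has a best arm $o$ of mean $1/2$ and has $\Delta_{[2]}=\Delta$. For $\Delta\le\eps\le1/4$, an \emph{$\eps$-block} is a set $B$ of arms with a common mean $x\in[1/2-\eps,\,1/2-\Delta]$. For distinct $i,k\in B$, the \emph{planted instance} $\nu^{ik}$ is obtained by setting
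\[
\mu_i=\tfrac12+\eps,\qquad \mu_k=\tfrac12+\eps-\Delta .
\]
Its best arm is $i$ and its gap is again $\Delta$, so the guarantees of the algorithm apply to it.

Draw the rewards $X_{i,1},X_{i,2},\dots$ of every arm in advance. Given $\theta,z>0$, call $i\in B$ \emph{regular} if $\sum_{r\le u}(X_{i,r}-x)\ge-z\sqrt\theta$ for all integers $u\le\theta$. Under $\nu$, the arms are irregular independently, each with probability at most $1/(4z^2)$ by Kolmogorov's inequality. Chebyshev's inequality then gives
\begin{equation}\label{eq:irregular}
\Pr\nolimits_\nu\big[\text{more than $|B|/(2z^2)$ arms of $B$ are irregular}\big]\le 4z^2/|B| .
\end{equation}

\begin{lemma}\label{lem:measure}
Let $B$ be an $\eps$-block and $T\in\mathbb N\cup\{\infty\}$. Let $F$ be the set of regular arms of $B$ that receive at most $\theta$ of the first $T$ pulls. Let $\cE$ be an event determined by the algorithm's coins and its first $T$ pulls (the whole run, if it is shorter), with $\Pr_{\nu^{ik}}[\cE]\le q$ for all distinct $i,k\in B$. Then for every real $r>1$,
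\[
\Pr\nolimits_\nu\big[\cE\text{ and }|F|\ge r\big]\le e^{\kappa}q\,\frac{|B|^2}{r(r-1)},
\qquad\text{where }\kappa=24z\eps\sqrt\theta+48\eps^2\theta .
\]
\end{lemma}
\begin{proof}
Planting raises a mean $x$ to some $y\le x+2\eps$, with $x,y\in[1/4,3/4]$. If this arm is pulled $u$ times with total reward $S$, its contribution to the log-likelihood ratio is
\[
(S-ux)\ln\frac{y(1-x)}{x(1-y)}-u\kl(x,y).
\]
By Fact~\ref{fact:kl}, the logarithm lies in $[0,12\eps]$ and $\kl(x,y)\le24\eps^2$. For an arm in $F$ the contribution is thus at least $-\kappa/2$. Let $Z$ be the likelihood ratio of $\nu^{ik}$ to $\nu$ on the first $T$ pulls. It is defined for $T=\infty$ too, because the run is almost surely finite. We have shown that $\mathbf 1[i,k\in F]\le e^\kappa Z$ pointwise. Hence
\[
\Pr\nolimits_\nu[\cE\text{ and }i,k\in F]\le e^\kappa\,\E_\nu[Z\mathbf 1_{\cE}]=e^\kappa\Pr\nolimits_{\nu^{ik}}[\cE]\le e^\kappa q .
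\]
Summing over ordered pairs gives $\E_\nu[\mathbf 1_{\cE}|F|(|F|-1)]\le e^\kappa q|B|^2$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Arms That the Algorithm Must Pull}

The \emph{window} $(T',T]$ consists of the pulls numbered $T'+1,\dots,T$. It \emph{$\eta$-misses} $B$ if $\smp\ge T$ and more than $\eta|B|$ arms of $B$ receive no pull in the window. The bound on the expected sample complexity makes this unlikely.

\begin{lemma}\label{lem:window}
For each $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. Let $B$ be an $\eps$-block with $\E_{\nu^{ik}}[\smp]\le h$ for all distinct $i,k\in B$. Let $0\le T'<T$ be integers with $T'\le2|B|/\eps^2$. Then
\[
\Pr\nolimits_\nu\big[(T',T]\text{ $\eta$-misses }B\big]\le \frac{C_\eta h}{T}+\frac{6}{\eta|B|}.
\]
\end{lemma}
\begin{proof}
Let $r=\eta|B|/3$. We may assume $r\ge2$, since otherwise the bound exceeds $1$. Take $\theta=6/(\eta\eps^2)$ and $z^2=3/(2\eta)$, so that $\kappa$ depends only on $\eta$. At most $T'/\theta\le r$ arms receive more than $\theta$ of the first $T'$ pulls. By \eqref{eq:irregular}, at most $r$ arms are irregular, except with probability $6/(\eta|B|)$. Outside this exception, a miss leaves more than $3r$ arms untouched in the window and so implies $|F|\ge r$. Apply Lemma~\ref{lem:measure} to $\cE=\{\smp\ge T\}$, with $q=h/T$ by Markov's inequality. Since $r(r-1)\ge r^2/2$, we can take $C_\eta=18e^\kappa/\eta^2$.
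\end{proof}

Correctness, in turn, forces many pulls on the arms just below the best one.

\begin{lemma}\label{lem:final}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for every $\Delta$-block $B$ with $|B|\ge6400$. With probability at least $2/3$ under $\nu$, more than $|B|/20$ arms of $B$ are each pulled more than $c_0bN$ times.
\end{lemma}
\begin{proof}
Take $\eps=\Delta$, $\theta=c_0bN$, $z=4$ and $T=\infty$. As $b>1$, we have $\kappa=96\sqrt{c_0b}+48c_0b\le b/10$ for small $c_0$. Let $\cE$ be the event that the output is $o$, so that $q=\delta$. Lemma~\ref{lem:measure} with $r=0.9|B|$ gives
\[
\Pr\nolimits_\nu[\cE\text{ and }|F|\ge0.9|B|]\le\tfrac54\,\delta^{0.9}<0.16 .
\]
Also $\Pr_\nu[\neg\cE]\le0.1$, and by \eqref{eq:irregular} more than $|B|/32$ arms are irregular with probability at most $0.01$. So with probability at least $0.73$, more than $(0.1-1/32)|B|>|B|/20$ arms are regular and lie outside $F$. Each of them is pulled more than $\theta$ times.
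\end{proof}

Memory enters the argument only through the next observation.

\begin{observation}\label{obs:memory}
If $k$ distinct arms of a set $B$ are pulled in a window, then at least $k-m-1$ arms of $B$ arrive between the first and the last pull of that window. Indeed, only $m+1$ arms are available at the first pull, and any other arm must arrive before it is pulled.
\end{observation}

\subsection{A Lower Bound for Unlimited Memory}

The next lemma is known when the gap is not given \cite{MT04,CL15}. We adapt those arguments so that every instance involved has gap exactly $\Delta$.

\begin{lemma}\label{lem:offline}
For all sufficiently large $n$, we have $R\ge c\,(b+\ln\ln n)$, whatever $m$ and $P$ are.
\end{lemma}
\begin{proof}
The instance with means $(\frac12+\Delta,\frac12,0,\dots,0)$ has $H\le N+4n\le2N$. Compare it with the instance in which the first two means are swapped. Facts~\ref{fact:kl} and~\ref{fact:kcg} give $6\Delta^2\cdot2RN\ge\kl(1-\delta,\delta)\ge b/2$, so $R\ge b/24$.

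For the other term, we may assume $R\le\ln\ln n$. Let $\beta=\lceil\ln n\rceil$, $k=\lfloor\log_\beta(n-2)\rfloor$, and $\eps_j^2=\beta^{j-1}\Delta^2$ for $j\in[k]$. Then $V=\sum_j\eps_j^2\le(n-2)\Delta^2\le1/100$. Give arms $1$ and $2$ the means $\frac12$ and $\frac12-\Delta$. Independently give each other arm the mean $\frac12-\eps_j$ with probability $\eps_j^2/V$. Then
\[
\E[H]=N+(n-2)k/V\le2(n-2)k/V .
\]
Hence there is an arm $i\ge3$ whose number of pulls $\tau$ satisfies $\E[\tau]\le2Rk/V$. Let $\Pr_j$ be the law of the run given $\mu_i=\frac12-\eps_j$. Let $\Pr_+$ be its law when $\mu_i$ is set to $\frac12+\Delta$ and the other means are drawn as before. We have $\sum_j\eps_j^2\E_j[\tau]\le2Rk$, so at least $k/2$ indices satisfy $\eps_j^2\E_j[\tau]\le4R$. For each such $j$, let
\[
\cE_j=\Big\{\text{the output is arm $1$, and }\tfrac1{1200}<\eps_j^2\tau\le40R\Big\}.
\]
A reward of arm $i$ has divergence at most $24\eps_j^2$ between $\Pr_j$ and $\Pr_+$. The event that the output is $1$ and $\eps_j^2\tau\le1/1200$ depends on at most $1/(1200\eps_j^2)$ of these rewards, and it has $\Pr_+$-probability at most $0.1$. By Pinsker's inequality its $\Pr_j$-probability is at most $0.2$. With correctness and Markov's inequality, this gives $\Pr_j[\cE_j]\ge0.9-0.2-0.1=0.6$.

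Now apply Fact~\ref{fact:kcg}, treating the other arms as internal randomness of the algorithm. It yields $96R\ge0.6\ln(1/\Pr_+[\cE_j])-\ln2$, so $\Pr_+[\cE_j]\ge e^{-160R}/4$. For large $n$ we have $\beta\ge48000R$, and the events $\cE_j$ are disjoint. Therefore $k\le8e^{160R}$, which gives $R=\Omega(\ln\ln n)$.
\end{proof}

\section{Lower Bound: The Sample-Memory-Pass Trade-off with Known $\Delta_{[2]}$}

We first describe the hard instance. It is a single reference instance, with parameters $Q\ge2$ and $\lambda>2$.

\begin{mdframed}
\textbf{The instance $\nu(Q,\lambda)$.}
\begin{enumerate}[nosep]
\item \textbf{Sizes.} Let $w=\lfloor n/2^Q\rfloor$. For $j\in[Q]$, the block $B_j$ has $n_j=2^{Q-j}w$ arms.
\item \textbf{Means.} Arms of $B_j$ have mean $\frac12-\eps_j$, where $\eps_j^2=n_j/(\lambda^{j-1}N)$ for $j<Q$, and $\eps_Q=\Delta$. One further arm $o$ has mean $\frac12$. All remaining arms have mean $0$.
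\item \textbf{Order.} The stream presents $B_Q,B_{Q-1},\dots,B_1$, and then the other arms.
\end{enumerate}
\end{mdframed}

\begin{theorem}[Formal version of Result~\ref{rst:lb}]\label{thm:lb}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all sufficiently large $n$. For all $P\ge1$, $\delta\le1/10$ and $\Delta\le1/(10\sqrt n)$, every $P$-pass algorithm with memory $m\le n^{1-\gamma}$ and overhead $R$ has $R\ge c_\gamma R^*$.
\end{theorem}

The main step is the following lemma.

\begin{lemma}\label{lem:blocks}
There are absolute constants $c,C>0$ such that, for every integer $Q>P$ with $n\ge C2^Q(m+1)$,
\[
R\ge c\,\frac{Q-P}{Q}\,(nb)^{1/(Q-1)} .
\]
\end{lemma}
\begin{proof}
Take $C$ large enough that Lemma~\ref{lem:offline} applies and $w\ge6400(m+1)$. Set $\lambda=(c_0bw/80)^{1/(Q-1)}$. Since $w\ge n/2^{Q+1}$, we have $\lambda\ge\frac{c_0}{640}(nb)^{1/(Q-1)}$. It therefore suffices to prove $R=\Omega(\lambda(Q-P)/Q)$. If $\lambda\le b$, this follows from Lemma~\ref{lem:offline}. So assume $\lambda>b$, and run the algorithm on $\nu=\nu(Q,\lambda)$.

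For $j<Q$ we have $\lambda^{j-1}\le c_0bw/(80\lambda)\le n_j\le n$, and hence $\Delta\le\eps_j\le1/10$. Thus $\nu$ is a reference instance and $B_j$ is an $\eps_j$-block. Let $T_0=0$, $T_j=\lceil\lambda^jN\rceil$ for $1\le j<Q$, and $T_Q=\infty$. Window $j$ is $(T_{j-1},T_j]$.

\emph{Few windows miss.} Plant a pair in $B_j$, where $j<Q$. The second planted arm has gap $\Delta$. Any other suboptimal arm of $B_l$ with $l\le j$ has gap at least $\eps_l$. The blocks $B_l$ with $l>j$, together with $o$, contain at most $n_j$ arms, each with gap at least $\eps_j$. Arms of mean $0$ have gap at least $1/2$. Therefore
\[
H(\nu^{ik})\le N+\sum_{l\le j}\lambda^{l-1}N+\lambda^{j-1}N+4n\le5\lambda^{j-1}N .
\]
Moreover $T_{j-1}\le2\lambda^{j-1}N=2n_j/\eps_j^2$. Let $Y$ count the indices $j<Q$ for which window $j$ $\frac12$-misses $B_j$. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:Y}
\E_\nu[Y]\le\sum_{j<Q}\Big(\frac{5C_{1/2}R}{\lambda}+\frac{12}{n_j}\Big)\le\frac{5C_{1/2}QR}{\lambda}+\frac13 .
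\end{equation}

\emph{Many windows must miss.} Let $\cC$ be the event of Lemma~\ref{lem:final} for $B_Q$. Since $T_{Q-1}\le c_0bNw/40$, at most $w/40$ arms receive more than $c_0bN$ of the first $T_{Q-1}$ pulls. On $\cC$, more than $w/40>m+1$ arms of $B_Q$ are therefore pulled in window $Q$. In particular $\smp>T_{Q-1}$, so each window $j<Q$ that does not miss pulls at least $n_j/2>m+1$ arms of $B_j$.

By Observation~\ref{obs:memory}, on $\cC$ there are $Q-Y$ indices $j$ such that an arm of $B_j$ arrives during window $j$. If $j<j'$ are two of them, the arrival from $B_{j'}$ is later in time but earlier in the stream order, so it belongs to a later pass. Hence $Q-Y\le P$ on $\cC$, and $\E_\nu[Y]\ge\frac23(Q-P)$. Combining this with \eqref{eq:Y} and $Q-P\ge1$ gives $R\ge\lambda(Q-P)/(15C_{1/2}Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:offline}, it remains to show $R=\Omega_\gamma(\rho/L)$. Let $C$ be the constant of Lemma~\ref{lem:blocks}. If $n<C4^P(m+1)$, then $P\ge\frac\gamma2\ln n$ for large $n$. In this case $\rho\le e^{2/\gamma}b$, and Lemma~\ref{lem:offline} suffices.

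Otherwise, apply Lemma~\ref{lem:blocks} with $Q=P+\lceil P/L\rceil\le2P$, for which $(Q-P)/Q\ge1/(2L)$. If $L=P$, then $Q-1=P$ and $(nb)^{1/(Q-1)}=\rho$. If $L=1+\ln\rho$, then $Q-1\le P(1+1/L)$ and $(nb)^{1/(Q-1)}\ge\rho^{1-1/L}\ge\rho/e$.
\end{proof}

For large memory we use a single block and count arrivals.

\begin{theorem}[Lower bound in Result~\ref{rst:passes}]\label{thm:lb-memory}
For every $\eta\in(0,1/2]$ there is $C=C(\eta)$ such that the following holds for $n\ge C$, $\delta\le1/10$ and $\Delta\le1/(10\sqrt n)$. Every $P$-pass algorithm with memory $m$ and overhead $R\ge1$ has
\[
P\ge\Big(1-\frac mn-3\eta\Big)\left\lfloor\frac{\ln(n/C)}{\ln(CR)}\right\rfloor .
\]
\end{theorem}
\begin{proof}
Let $\nu$ consist of $o$ and a set $B$ of $n-1$ arms with mean $\frac12-\Delta$. Put $\Lambda=N$, $\lambda=CR$ and $Q=\lfloor\log_\lambda(nN/(C\Lambda))\rfloor$. We may assume $Q\ge1$ and $1-m/n>3\eta$. Let $T_0=0$, and for $j\in[Q]$ let
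\[
T_j=\lceil\lambda^j\Lambda\rceil,\qquad \eps_j^2=\frac{n-1}{\lambda^{j-1}\Lambda}.
\]
Since $\Lambda\ge16n$ and $\lambda^Q\Lambda\le nN/C$, we have $\Delta\le\eps_j\le1/4$, so $B$ is an $\eps_j$-block. The corresponding planted instances have $H\le N+(n-2)/\eps_j^2$, and hence
\begin{equation}\label{eq:flat}
\E_{\nu^{ik}}[\smp]\le2R\lambda^{j-1}\Lambda .
\end{equation}
As $T_{j-1}\le2|B|/\eps_j^2$, Lemma~\ref{lem:window} shows that $(T_{j-1},T_j]$ $\eta$-misses $B$ with probability at most $2C_\eta/C+6/(\eta(n-1))$. For large $C$ this is at most $2\eta/3$.

By Lemma~\ref{lem:final}, with probability at least $2/3$ we have $\smp\ge c_0N(n-1)/20\ge T_Q$, again for large $C$. Conditioned on this event, the expected number of misses is at most $\eta Q$. So in some run at least $(1-\eta)Q$ windows each pull at least $(1-\eta)(n-1)$ distinct arms. By Observation~\ref{obs:memory}, each of these windows contains at least $(1-\eta)(n-1)-m-1\ge(1-m/n-2\eta)n$ arrivals. There are at most $Pn$ arrivals in total, so $P\ge(1-m/n-3\eta)Q$.
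\end{proof}

\begin{remark}[Unknown gap]\label{rmk:unknown}
Let $\Delta\le1/4$ be arbitrary. Suppose an algorithm is not told the gap, and on every instance with $\Delta_{[2]}\ge\Delta$ it has error at most $1/10$ and uses at most $Rn/\Delta_{[2]}^2$ pulls in expectation. Plant $\mu_i=\frac12+\eps$ and $\mu_k=\frac12$ instead. Lemmas~\ref{lem:measure} and~\ref{lem:window} still hold, since the means rise by at most $2\eps$ within $[1/4,3/4]$, and the instances in Lemma~\ref{lem:final} are unchanged. Take $\Lambda=16n$ in the proof above. The planted instances now have gap $\eps_j$, so \eqref{eq:flat} holds, and we obtain
\[
P\ge(1-m/n-3\eta)\big\lfloor\log_{CR}\big(1/(16C\Delta^2)\big)\big\rfloor
\]
whenever both factors are positive. For $R=O(1)$, $m\le n/2$ and $n$ above a constant, this gives $P=\Omega(\log(1/\Delta))$.
\end{remark}

\section{Upper Bound: A Single-arm Algorithm with Optimal Overhead}

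\begin{theorem}[Formal version of Result~\ref{rst:ub}]\label{thm:ub}
For all $n\ge3$, $P\ge1$, $\delta\le1/10$ and $\Delta\in(0,1]$, there is an algorithm that makes at most $P$ passes, stores one arm, and has overhead $O(R^*)$. This remains true for arbitrary rewards in $[0,1]$, and when each pass presents the arms in its own fixed order.
\end{theorem}

The algorithm uses two subroutines. The first is described and analyzed in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
For each integer $s\ge1$ there is a one-pass routine $\Select(s)$ that stores one arm, its \emph{champion}, and does not need to know the length of its input. On any fixed nonempty sequence of arms, it uses at most $12s$ pulls per arm on average, in expectation. For every $g>0$, the mean of its final champion is at least $g$ below the largest mean in the sequence with probability at most $Ce^{-csg^2}$.
\end{lemma}

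For the second, let $t_0=\lceil N/n\rceil$ and $M=nt_0$. Since $H\ge\max\{N,n-1\}$, we have $N\le M\le3H$. The numbers $t_0,2t_0,4t_0,\dots$ are called \emph{checkpoints}, and $\langle x\rangle$ is the least checkpoint that is at least $x$. For a checkpoint $t$, the routine $\Test(i,\ell,t,\alpha)$ draws fresh rewards from arm $i$. At each checkpoint $u\le t$ it computes the mean $\hat\mu_u$ of the first $u$ rewards, and it stops and \emph{rejects} if $\hat\mu_u<\ell-\sqrt{\alpha/u}$. If this never happens, it \emph{accepts} after $t$ pulls.

Let $K=e\rho+b$, and note that $e^L\le K$. Draw $U$ uniformly from $[0,1]$ and put $\sigma_p=t_0K^pe^{-LU}$. The number of passes $Q$ is the least $p\ge1$ with $\sigma_p\ge Mb$. The sample sizes are
\[
s_p=\langle\min\{\sigma_p,M\}\rangle\quad(p<Q),\qquad s_Q=\langle C_1Mb\rangle .
\]
Let $J$ be the number of checkpoints up to $s_Q$, which does not depend on $U$. We use two confidence levels,
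\[
a=\lceil4(b+\ln J+\ln K)\rceil,\qquad A=C_2(a+J).
\]
Here $C_1,C_2\ge2$ are sufficiently large absolute constants.

\begin{mdframed}
\textbf{The main algorithm.} All arms start active, and $\ell_0=0$. In pass $p=1,\dots,Q$, start a new copy of $\Select(s_p)$ and process each arriving arm $i$ as follows.
\begin{enumerate}
\item \textbf{Filter.} If $i$ is active, run $\Test(i,\ell_{p-1},s_p,a)$. If it rejects, deactivate $i$ permanently. If it accepts, feed $i$ to $\Select$. Let $W_p$ be the total number of pulls made by these tests in pass $p$.
\item \textbf{Audit} (for $p\ge2$, whether or not $i$ is active). For each checkpoint $t\le s_{p-1}$, run $\Test(i,\ell_{p-1},t,A)$. Raise an \emph{alarm} if it accepts with $\hat\mu_t>\ell_{p-1}+2\sqrt{A/t}$. In this pass, the audit tests with the same $t$ share a budget of $W_{p-1}/J$ pulls, and they are abandoned when another pull would exceed it.
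\end{enumerate}
At the end of the pass:
\begin{enumerate}[start=3]
\item If an alarm was raised, stop with an arbitrary output. Otherwise, if $p=Q$, output the champion (any index, if there is none).
\item \textbf{Update} (for $p<Q$). Pull the champion $as_p$ times, let $\hat\mu$ be the mean reward, and set $\ell_p=\max\{\ell_{p-1},\,\hat\mu-1/\sqrt{s_p}\}$. If there is no champion, set $\ell_p=\ell_{p-1}$.
\end{enumerate}
\end{mdframed}

Only the champion is ever stored, and every step uses fresh rewards. We begin the analysis with the schedule.

\begin{lemma}\label{lem:schedule}
The following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $Q\le\min\{P,J\}$ and $\log_2(nb)\le J=O(\ln(nb))$.
\item $s_p\le2C_1\sigma_p$ for $p\le Q$, and $s_p\le2C_1Ks_{p-1}$ for $2\le p\le Q$.
\item For every $u>0$, the sum of those $s_p$ that are at most $u$ is $O(u)$.
\item For every $x>0$, $\E\big[\sum_{p=2}^Qs_pe^{-xs_{p-1}}\big]=O((K/L+b)/x)$.
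\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $L\le P$, we have $\sigma_P\ge t_0(e\rho)^Pe^{-P}=Mb$, so $Q\le P$. Since $\sigma_p\ge t_0K^{p-1}$, we have $Q\le2+\log_2(nb)$. Finally $1+\log_2(C_1nb)\le J\le2+\log_2(C_1nb)$.

(ii) We have $\sigma_p\ge t_0$, and $\langle x\rangle\le2x$ for $x\ge t_0$. This gives both claims for $p<Q$. For $p=Q$, use in addition that $Mb\le\min\{\sigma_Q,KM\}$.

(iii) For $p\le Q-2$ we have $\sigma_p<Mb/K\le M$, so $\sigma_p\le s_p\le2\sigma_p$. These terms are bounded by a geometric series, and there are at most two others.

(iv) If $\sigma_{p-1}>M$, then $p=Q$ and the term is at most $2C_1Mb\,e^{-xM}\le2C_1b/x$. Every other term is at most $2C_1K\sigma_{p-1}e^{-x\sigma_{p-1}}$. The variables $\ln\sigma_p$ are uniform on intervals of length $L$, and these intervals do not overlap because $L\le\ln K$. Hence
\[
\E\Big[\sum_{p\ge1}\sigma_pe^{-x\sigma_p}\Big]\le\frac1L\int_{-\infty}^\infty e^ye^{-xe^y}\,dy=\frac1{Lx}.\qedhere
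\]
\end{proof}

For the analysis, let the process continue through all $Q$ passes even after an alarm, and let $Q'\le Q$ be the pass at which the algorithm really stops. Let $g_p=\mu_\star-\ell_p$, which is nonincreasing in $p$. Let $\cA_p$ be the event that $\star$ is fed to $\Select$ in pass $p$, and let $\cA=\cA_Q$. Since $\ell_0=0$, the event $\cA_1$ always holds. Finally, let $\cG$ be the event that both of the following hold:
\begin{enumerate}[label=(G\arabic*),nosep,leftmargin=3em]
\item every value $\hat\mu_u$ computed by $\Test$ is within $\sqrt{A/u}$ of the mean of the tested arm;
\item $g_p\le\sqrt{A/s_p}$ for every $p<Q$ for which $\cA_p$ holds.
\end{enumerate}

\begin{lemma}\label{lem:events}
For $p<Q$ and $g>0$,
\begin{equation}\label{eq:tail}
\Pr[\cA_p\text{ and }g_p\ge g\mid U]\le Ce^{-cs_pg^2}.
\end{equation}
Moreover, $\Pr[\neg\cA]\le2J^2e^{-2a}\le\delta/3$ and $\Pr[\neg\cG]\le\delta/(3nb)$.
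\end{lemma}
\begin{proof}
The filter in pass $p$ does not depend on the rewards seen by $\Select$ in that pass. So we may condition on the earlier passes and on the filter, and apply Lemma~\ref{lem:select} to a fixed sequence. On $\cA_p$ this sequence contains $\star$. If $\mu$ is the mean of the champion, then $g_p\le(\mu_\star-\mu)+(\mu-\hat\mu)+1/\sqrt{s_p}$. When $g_p\ge g\ge3/\sqrt{s_p}$, one of the first two terms is at least $g/3$. Lemma~\ref{lem:select} and Hoeffding's inequality then give \eqref{eq:tail}. For smaller $g$ it holds by enlarging $C$.

If $\star$ is deactivated, then either an update overestimates the champion by more than $1/\sqrt{s_p}$, or the filter underestimates $\star$ by more than $\sqrt{a/u}$ at some checkpoint $u$. There are at most $Q+QJ\le2J^2$ such events, each of probability at most $e^{-2a}$. Also $2J^2e^{-2a}\le2\delta^8\le\delta/3$.

At most $Qn(J+1)J\le2nJ^3$ values $\hat\mu_u$ are computed. By Hoeffding's inequality and \eqref{eq:tail}, $\Pr[\neg\cG]\le4nJ^3e^{-2A}+CJe^{-cA}$. Since $a\ge b$ and $J\ge\log_2(nb)$, this is at most $\delta/(3nb)$ for large $C_2$.
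\end{proof}

\begin{lemma}\label{lem:correct}
The algorithm outputs $\star$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
On $\cA\cap\cG$ no alarm is raised, because every audit test with $t\le s_{p-1}$ has
\[
\hat\mu_t\le\mu_\star+\sqrt{A/t}\le\ell_{p-1}+\sqrt{A/s_{p-1}}+\sqrt{A/t}\le\ell_{p-1}+2\sqrt{A/t}.
\]
By Lemma~\ref{lem:select}, the probability that $\cA$ holds and the last champion is not $\star$ is at most $Ce^{-cs_Q\Delta^2}\le Ce^{-cC_1b}\le\delta/3$, for large $C_1$. Lemma~\ref{lem:events} and a union bound finish the proof.
\end{proof}

We next bound the cost of the filter on runs in which the best arm survives.

\begin{lemma}\label{lem:cost-good}
$\E\big[\mathbf 1_{\cA}\sum_{p\le Q}W_p\big]=O((K/L+a)H)$.
\end{lemma}
\begin{proof}
We have $\E[\sigma_1]\le t_0K/L$, so $\E[W_1]\le2C_1MK/L$. By Lemma~\ref{lem:schedule}(iii), the best arm costs $O(Mb)$ in total. Now fix $i\ne\star$ and split the passes $p\ge2$ into two kinds.

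\emph{Passes with $g_{p-1}>\Delta_i/2$.} Arm $i$ costs at most $s_p$ in such a pass. Since $\cA\subseteq\cA_{p-1}$, inequality \eqref{eq:tail} and Lemma~\ref{lem:schedule}(iv) bound the contribution by
\[
\E\Big[\sum_{p=2}^Qs_p\cdot Ce^{-cs_{p-1}\Delta_i^2/4}\Big]=O\Big(\frac{K/L+b}{\Delta_i^2}\Big).
\]

\emph{Passes with $g_{p-1}\le\Delta_i/2$.} Here $\ell_{p-1}\ge\mu_i+\Delta_i/2$. Let $u_i=\langle16a/\Delta_i^2\rangle\le t_0+32a/\Delta_i^2$. The passes with $s_p<u_i$ cost $O(u_i)$ in total by Lemma~\ref{lem:schedule}(iii). Consider a pass with $s_p\ge u_i$, and condition on the earlier passes. To survive a checkpoint $u\ge u_i$, the arm needs $\hat\mu_u\ge\mu_i+\Delta_i/4$, which has probability at most $e^{-u\Delta_i^2/8}\le e^{-2u/u_i}$. Surviving checkpoint $u$ leads to at most $u$ more pulls before the next one. The expected cost of the test is thus at most
\[
u_i+\sum_{r\ge0}2^ru_i\,e^{-2^{r+1}}\le2u_i .
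\]
The test also deactivates $i$ with probability at least $1/2$, so in expectation at most two such tests take place. Passes of the second kind therefore contribute $O(u_i)$.

Summing over $i$, and using $nt_0=M\le3H$ and $b\le a$, proves the lemma.
\end{proof}

The audit limits the cost even when the best arm has been lost.

\begin{lemma}\label{lem:cost-bad}
On $\cG$, we have $\sum_{p\le Q'}W_p=O(K^2J^2AH)$.
\end{lemma}
\begin{proof}
We first bound the cost of running $\Test(\cdot,\ell,t,\alpha)$ on any set of arms under (G1), where $\alpha\le A$ and $t\le s_Q$. Let $g=\max\{\mu_\star-\ell,0\}$. An arm $i\ne\star$ with $\Delta_i\ge2g$ cannot survive a checkpoint $u>16A/\Delta_i^2$, since there $\hat\mu_u<\mu_i+\Delta_i/4<\ell-\sqrt{\alpha/u}$. It therefore costs at most $t_0+32A/\Delta_i^2$. An arm $i\ne\star$ with $\Delta_i<2g$ costs at most $t\le4tg^2/\Delta_i^2$. The best arm costs at most $s_Q=O(AH)$. So for an absolute constant $C_3$, the total is at most
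\begin{equation}\label{eq:sweep}
C_3(A+tg^2)H .
\end{equation}
Every arm filtered in pass $p$ received $s_{p-1}$ filter pulls in pass $p-1$. Lemma~\ref{lem:schedule}(ii) thus gives
\begin{equation}\label{eq:growth}
W_1=O(KH),\qquad W_p\le2C_1K\,W_{p-1}\quad(p\ge2).
\end{equation}

We claim that $W_p=O(KJAH)$ for each pass $p\ge2$ without an alarm. If $g_{p-1}\le3\sqrt{A/s_{p-1}}$, this follows from \eqref{eq:sweep} and Lemma~\ref{lem:schedule}(ii). Otherwise, let $t\le s_{p-1}$ be the least checkpoint with $g_{p-1}>3\sqrt{A/t}$. By (G2), $g_{p-1}\le g_1\le\sqrt{A/t_0}$, so $t>t_0$. Minimality then gives $tg_{p-1}^2\le18A$, and by \eqref{eq:sweep} the audit tests with this $t$ need at most $19C_3AH$ pulls.

Suppose their budget covered this amount. Then the audit test of $\star$ would be completed. By (G1) and $\mu_\star>\ell_{p-1}$, it would accept, with
\[
\hat\mu_t\ge\ell_{p-1}+g_{p-1}-\sqrt{A/t}>\ell_{p-1}+2\sqrt{A/t},
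\]
and it would raise an alarm. Hence $W_{p-1}/J<19C_3AH$, and the claim follows from \eqref{eq:growth}.

Among the passes $p\le Q'$, only the last can have an alarm. By \eqref{eq:growth} its cost is $O(K^2JAH)$. Since $Q'\le J$, the lemma follows.
\end{proof}

\paragraph{Finalizing the proof of Theorem~\ref{thm:ub}.}
Lemmas~\ref{lem:schedule} and~\ref{lem:correct} give the bounds on passes and error. Let $W=\sum_{p\le Q'}W_p$. The audit in pass $p$ uses at most $W_{p-1}$ pulls. Conditioned on the earlier passes and the filter, $\Select$ uses at most $12W_p$ pulls in expectation, since each arm fed to it received $s_p$ filter pulls. The updates use $a\sum_{p<Q}s_p=O(aM)$ pulls. Thus $\E[\smp]\le14\,\E[W]+O(aH)$.

On every run, $W\le n\sum_ps_p=O(nbH)$. Splitting into the events $\cA$, $\cG\setminus\cA$ and $\neg\cG$, and using Lemmas~\ref{lem:events}, \ref{lem:cost-good} and~\ref{lem:cost-bad}, we get
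\[
\E[W]\le O\big((K/L+a)H\big)+2J^2e^{-2a}\cdot O(K^2J^2AH)+\frac{1}{nb}\cdot O(nbH).
\]
The middle term is $O(H)$, because $A=O(aJ)$ and $e^{-2a}\le e^{-a/2}(JK)^{-6}$. It remains to compare the parameters with $R^*$. We have $K/L\le e\rho/L+b$ and $\ln J=O(\ln\ln n+b)$. Also $\ln K\le K/\ln K\le K/L$. Hence $K/L+a=O(R^*)$. The proof used only that rewards lie in $[0,1]$, and it never compared the orders of different passes. \qed

\medskip
That last property lets us trade memory for passes.

\begin{corollary}[Formal version of Result~\ref{rst:passes}]\label{cor:passes}
There is an absolute constant $C$ such that the following holds. Fix $\delta\le1/10$ and $\gamma>0$, and let $n\to\infty$ with $\Delta\le1/(10\sqrt n)$, $1\le m\le(1-\gamma)n$ and $C\ln\ln n\le R\le n^{o(1)}$. The least number of passes of an algorithm with memory $m$ and overhead $R$ is $(1+o(1))(1-m/n)\ln n/\ln R$.
\end{corollary}
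\begin{proof}
Both $R$ and $\ln n/\ln R$ tend to infinity. The lower bound therefore follows from Theorem~\ref{thm:lb-memory}, since $\eta$ can be any small constant.

For the upper bound, let $C_0$ be the constant hidden in Theorem~\ref{thm:ub}, and take $C=3C_0$. With $P'=\lceil\ln(nb)/\ln(R/C)\rceil=(1+o(1))\ln n/\ln R$ passes we have $\rho\le R/C$, so that theorem gives overhead at most $R$ for large $n$. We simulate these passes with one slot for the champion and $m-1$ slots for the most recent arrivals. The first simulated pass is the first real pass. Each later one processes the $m-1$ stored recent arrivals and then the next $n-m+1$ arrivals. These are $n$ consecutive arms of the repeating stream, so each arm appears exactly once. The number of real passes is at most $2+P'(n-m+1)/n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKP22} A.~Agarwal, S.~Khanna, and P.~Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{COLT}, 2022.
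\bibitem{AKL26} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{AW20} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{STOC}, 2020.
\bibitem{AW22} S.~Assadi and C.~Wang. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. In \emph{NeurIPS}, 2022.
\bibitem{AW24} S.~Assadi and C.~Wang. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. In \emph{COLT}, 2024.
\bibitem{CL15} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem{Far64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35, 1964.
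\bibitem{HYZ25} Y.~He, Z.~Ye, and C.~Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. In \emph{SODA}, 2025.
\bibitem{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.
\bibitem{JHTX21} T.~Jin, K.~Huang, J.~Tang, and X.~Xiao. Optimal streaming algorithms for multi-armed bandits. In \emph{ICML}, 2021. Corrected version: arXiv:2410.17835.
\bibitem{KRT96} M.-Y. Kao, J.~H. Reif, and S.~R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Information and Computation}, 131, 1996.
\bibitem{KKS13} Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.
\bibitem{KW25} N.~Karpov and C.~Wang. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. In \emph{AAAI}, 2025. arXiv:2502.01067.
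\bibitem{KCG16} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem{MT04} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{Wan23} C.~Wang. Tight regret bounds for single-pass streaming multi-armed bandits. In \emph{ICML}, 2023.
\bibitem{YZZ26} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix
\section{Standard Technical Tools}\label{app:tools}

\begin{fact}[Hoeffding's and Kolmogorov's inequalities]
Let $X_1,X_2,\dots\in[0,1]$ be independent with mean $\mu$, and let $S_u=\sum_{r\le u}(X_r-\mu)$. For $x>0$, each of $\Pr[S_u\ge ux]$ and $\Pr[S_u\le-ux]$ is at most $e^{-2ux^2}$. Moreover, $\Pr[\max_{u\le\theta}|S_u|\ge x]\le\theta/(4x^2)$.
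\end{fact}

Pinsker's inequality says that two distributions with KL divergence $D$ have total variation distance at most $\sqrt{D/2}$. We write $\kl(x,y)$ for the KL divergence between Bernoulli distributions with means $x$ and $y$.

\begin{fact}\label{fact:kl}
For $x,y\in[1/4,3/4]$, we have $\kl(x,y)\le6(x-y)^2$ and $\big|\ln\frac{y(1-x)}{x(1-y)}\big|\le6|x-y|$. For all $x,y\in[0,1]$, we have $\kl(x,y)\ge x\ln(1/y)-\ln2$.
\end{fact}

\begin{fact}[{\cite[Lemma 1]{KCG16}}]\label{fact:kcg}
Let $\nu,\nu'$ be Bernoulli instances with means $\mu_i,\mu_i'$, whose corresponding arms are mutually absolutely continuous. Suppose an algorithm stops almost surely on both and pulls arm $i$ a total of $\tau_i$ times. Then for every event $\cE$ determined by the run,
\[
\sum_i\E_\nu[\tau_i]\,\kl(\mu_i,\mu_i')\ge\kl\big(\Pr\nolimits_\nu[\cE],\Pr\nolimits_{\nu'}[\cE]\big).
\]
\end{fact}

\section{A One-pass Selection Routine with a Sub-Gaussian Tail}\label{app:select}

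We prove Lemma~\ref{lem:select}. As in \cite{JHTX21}, a challenger must beat a stored score by a margin, and its test gets longer as the champion ages. We use medians in place of their randomized margin, and we bound the error at all accuracies at once.

Let $\eps=2/\sqrt s$. A \emph{reading} of an arm is the mean of $s$ fresh rewards.

\begin{mdframed}
$\Select(s)$. Start with score $v=-\infty$ and counter $j=0$. For each arm:
\begin{enumerate}[nosep]
\item Increase $j$ by one, and let $k=1+\lfloor\log_4j\rfloor$.
\item In stage $r=1,\dots,k$, let $Y_r$ be the median of $2r-1$ fresh readings. If $Y_r<v+\eps$, discard the arm at once.
\item If the arm passes all $k$ stages, it becomes the champion. Set $v=\min_{r\le k}Y_r$ and $j=0$.
\end{enumerate}
\end{mdframed}

\paragraph{Sample complexity.}
Condition on the past when an arm arrives, and let $q$ be the probability that one of its readings is at least $v+\eps$. If $q\le1/2$, each stage is passed with probability at most $1/2$, so the expected number of readings is at most $\sum_{r\ge1}(2r-1)2^{1-r}=6$. If $q>1/2$, the arm becomes champion with probability at least $2^{-k}$. It uses at most $k^2\le6\cdot2^{k-2}\le6j2^{-k}$ readings, since $j\ge4^{k-1}$. In both cases the expected number of readings is at most $6+6j\Pr[\text{the arm becomes champion}]$. The counters $j$ of the arms that become champion sum to at most the number of arms. So the expected total is at most $12$ readings per arm.

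\paragraph{Error.}
Let $v_i,j_i,k_i$ be the values used in the test of arm $i$, and let $\bar\mu$ be the largest mean in the sequence. Imagine that all $k_i$ medians are drawn, and let $Z_i$ be their minimum. The score after arm $i$ is at least $\max\{v_i,Z_i-\eps\}$.

Let $y\ge1$. A reading deviates from $\mu_i$ by at least $y\eps$ in a given direction with probability at most $e^{-8y^2}$. For $Y_r$ to do so, $r$ readings must do so, which has probability at most $(4e^{-8y^2})^r\le e^{-6y^2r}$. Conditioned on the past, we therefore have
\begin{equation}\label{eq:Z}
\Pr[Z_i\le\mu_i-y\eps]\le2e^{-6y^2},\qquad
\Pr[Z_i\ge\mu_i+y\eps]\le e^{-6y^2k_i}\le j_i^{-2}e^{-3y^2}.
\end{equation}
The last step uses $6y^2k_i\ge3y^2+3k_i$ and $k_i\ge\log_4j_i$.

\begin{claim}\label{clm:weight}
For an integer $d\ge1$, let $D$ be the set of arms with $\mu_i\ge\bar\mu-d\eps$ and $v_i\le\bar\mu+d\eps$. Then $\E\big[\sum_{i\in D}j_i^{-2}\big]\le4d+8$.
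\end{claim}
\begin{proof}
Consider first the arms of $D$ with $v_i<\bar\mu-(d+2)\eps$. By \eqref{eq:Z} with $y=1$, each of them lifts the score to at least $\bar\mu-(d+2)\eps$ with conditional probability at least $1/2$. After that there are no more such arms, so their expected number is at most $2$.

The other arms of $D$ meet a score in an interval of length $(2d+2)\eps$. The score rises in steps of at least $\eps$, so it takes at most $2d+3$ values there. Arms that meet the same score have distinct counters, and so contribute at most $\sum_jj^{-2}\le2$.
\end{proof}

Fix an integer $x\ge1$ and put $v^*=\bar\mu-(x+1)\eps$. Applying \eqref{eq:Z} to an arm of mean $\bar\mu$ shows that the final score is at least $v^*$, except with probability $2e^{-6x^2}$. Call arm $i$ \emph{bad} if $\mu_i\le\bar\mu-(2x+1)\eps$. For a bad arm, let
\[
y_i=\frac{\max\{v^*,v_i\}-\mu_i}{\eps}\ge x ,
\]
which is determined before the arm is pulled. If a bad arm $i$ becomes champion with a score of at least $v^*$, then $Z_i\ge\mu_i+y_i\eps$. A bad arm with $\lfloor y_i\rfloor=y$ has $\mu_i>v^*-(y+1)\eps\ge\bar\mu-(2y+2)\eps$ and $v_i<\bar\mu+(y+1)\eps$. By \eqref{eq:Z} and Claim~\ref{clm:weight} with $d=2y+2$, the final champion is bad with probability at most
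\[
2e^{-6x^2}+\sum_{y\ge x}(8y+16)e^{-3y^2}=O(e^{-2x^2}).
\]
Given $g\ge3\eps$, take the largest integer $x$ with $(2x+1)\eps\le g$. Then $g\le5x\eps$, so $x^2\ge sg^2/100$, and the champion is at least $g$ below $\bar\mu$ with probability $O(e^{-sg^2/50})$. For $g<3\eps$ we have $sg^2<36$, and the bound holds by enlarging the constant. This proves Lemma~\ref{lem:select}. \qed

\end{document}
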